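\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\sE}{\mathsf E}
\newcommand{\st}{\mathsf t}
\newcommand{\eo}{\epsilon_{\mathrm{opt}}}
\newcommand{\ds}{\delta_{\mathrm{sample}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{Recycled Sampler-based Distributionally Robust Optimization:\\ Optimal Complexity with an Additive Mixing Cost}
\author{Claude}
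\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Zhu showed that a Langevin sampler inside stochastic gradient descent finds an $\eo$-stationary point of entropy-regularized Wasserstein DRO with $\tilde O(d\eo^{-6})$ gradient evaluations, when the worst-case distributions satisfy a log-Sobolev inequality. The best current samplers reduce this to about $\kappa\eo^{-4}$, where $\kappa$ is the condition number of those distributions. We show that the costs of mixing and of optimization need not multiply. By recycling worst-case samples, our method makes $\tilde O(p\eo^{-3})$ sampler calls, where $p$ is the number of parameters, and $O(\eo^{-4}\log\eo^{-1})$ further loss queries. The second count does not depend on $\kappa$, on either dimension, or on the number of data points. The individual losses need not have Lipschitz gradients in the parameter. We also prove a matching lower bound for all randomized algorithms. For gradient noise of unit size in every direction, the query complexity is $p\eo^{-4}+\kappa p\eo^{-3}$. This holds up to logarithms in polylogarithmic data dimension, and up to subpolynomial factors in every larger data dimension.
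\end{abstract}

\section{Introduction}\label{sec:intro}

Distributionally robust optimization (DRO) trains a model against an adversary who may perturb the data distribution. In Sinkhorn DRO \citep{wgx}, the adversary pays an entropy-regularized transport cost, which gives
\begin{equation}\label{eq:dro}
\min_{\theta\in\R^p}\Phi(\theta),\qquad
\Phi(\theta):=\max_{\rho\in\mathcal P(\R^d)}\Big\{\int\ell(\theta,y)\dd\rho(y)-\tfrac1{2\tau}W_\epsilon^2(\rho,\widehat{\rho_N})\Big\}.
\end{equation}
The maximizer is a mixture of Gibbs distributions $\pi_{\theta,x}$, one for each data point $x$. A sample from this mixture gives a stochastic gradient of $\Phi$.

\citet{xz} build their gradient flow sampler-based method on this fact. Their main theorem assumes that each $\pi_{\theta,x}$ has an $L_U$-smooth potential and satisfies a log-Sobolev inequality (LSI) with constant $\lambda_U$. It bounds the cost of reaching $\E\|\nabla\Phi\|^2\le\eo^2$ by $\tilde O(d\eo^{-6})$: there are $O(\eo^{-4})$ outer steps, and each runs a Langevin chain for $\tilde O(d\eo^{-2})$ steps. \citet{wang} obtains the same exponent under joint smoothness of the loss.

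The inner factor can be improved by changing the sampler. With $\kappa=L_U/\lambda_U$, one sample now costs $\kappa$ queries up to subpolynomial factors \citep{guo}, and $\Omega(\kappa)$ queries are necessary \citep{zs}. The resulting bound, about $\kappa\eo^{-4}$, is the benchmark for this paper. A better sampler cannot remove the factor $\kappa$, which may be exponentially large in $\tau/\epsilon$.

Our starting point is that \eqref{eq:dro} has two length scales. The gradient must be re-estimated whenever $\theta$ moves by about $\eo$. The worst-case distributions, however, change substantially only when $\theta$ moves by a constant. One pool of samples can therefore serve about $1/\eo$ consecutive gradient estimates, provided that we correct for the change of distribution and for the dependence of the iterates on the pool.

\paragraph*{Contributions.}
\begin{enumerate}
\item We reduce the number of sampler calls from $O(\eo^{-4})$ to $\tilde O(p\eo^{-3})$, for any sampler that is accurate in total variation (Theorem~\ref{thm:outer}). In the setting of \citet{xz}, this lowers the exponent from $6$ to $4$ and removes $d$ and $\kappa$ from the leading term (Theorem~\ref{thm:total}). The guarantee is for the last iterate.
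\item We prove that both terms of the new bound are necessary, jointly in $\eo$, $\kappa$ and $p$ (Theorem~\ref{thm:lower}). The lower bound holds for a single data point and the quadratic cost, and for algorithms that may query the loss anywhere.
\end{enumerate}
Table~\ref{tab:rates} compares the bounds. The gain over the benchmark is a factor $\min\{\kappa,1/\eo\}$.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Loss queries\\
\midrule
SGD with the Langevin sampler \citep{xz,wang} & $(L_f^2/\lambda_U)\,\kappa^2d\,p\,\eo^{-6}$\\
SGD combined with the sampler of \citet{guo} & $\kappa p\,\eo^{-4}$\\
Theorem~\ref{thm:total} (upper bound) & $p\,\eo^{-4}+\kappa p\,\eo^{-3}$\\
Theorem~\ref{thm:lower} (lower bound) & $p\,\eo^{-4}+\kappa p\,\eo^{-3}$\\
\bottomrule
\end{tabular}
\caption{Bounds for the normalized class of Section~\ref{sec:complexity}, in which the total gradient variance is at most $p$. Logarithmic and subpolynomial factors are omitted. The first row also needs $\nabla_\theta\ell$ to be $L_f$-Lipschitz in $y$.}
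\label{tab:rates}
\end{table}

\section{Preliminaries}

\subsection{Entropy-regularized Wasserstein DRO}
Let $c$ be the transport cost and put $\beta=2\tau/\epsilon$. The inner problem of \eqref{eq:dro} has a closed-form solution \citep{wgx,xz}. Up to an additive constant,
\[
\Phi(\theta)=\frac1\beta\,\E_{x\sim\widehat{\rho_N}}\log\int e^{-U_{\theta,x}(y)}\dd y,\qquad
U_{\theta,x}(y)=\frac{c(x,y)}\epsilon-\beta\ell(\theta,y),
\]
and the conditional worst-case distribution is $\pi_{\theta,x}\propto e^{-U_{\theta,x}}$.

Throughout, $\ell$ is continuously differentiable in $\theta$, and $\|\nabla_\theta e^{-U_{\theta,x}}\|$ has an integrable majorant locally in $\theta$. Thus we may differentiate under the integral. (The majorant exists whenever $\nabla_\theta\ell$ is uniformly Lipschitz in $y$ and an LSI holds.) We call $\nabla_\theta\ell(\theta,Y)$, with $X\sim\widehat{\rho_N}$ and $Y\sim\pi_{\theta,X}$, the \emph{exact stochastic gradient}. Its mean is $\nabla\Phi(\theta)$.

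A \emph{query} at $(\theta,y)$ returns $\ell$, $\nabla_\theta\ell$ and $\nabla_y\ell$ at that point. A random point $\widehat\theta$ is \emph{$\eo$-stationary} if $\E\|\nabla\Phi(\widehat\theta)\|^2\le\eo^2$. As in the complexity proof of \citet{xz}, the parameter is unconstrained. The notation $\tilde O$ hides powers of logarithms of the problem parameters.

\subsection{Samplers under a Log-Sobolev Inequality}
A distribution $\pi$ satisfies the $\lambda_U$-LSI if $2\lambda_U\KL(\rho|\pi)\le\int\|\nabla\log(\rho/\pi)\|^2\dd\rho$ for all $\rho$. We use two known sampling bounds.

\begin{proposition}\label{prop:sampler}
Let $\pi\propto e^{-U}$ on $\R^d$ satisfy the $\lambda_U$-LSI, with $\nabla U$ $L_U$-Lipschitz, and let $\kappa=L_U/\lambda_U$. Suppose a point $x$ with $\|\nabla U(x)\|^2\le GL_U$ is given. For $0<\delta<1/4$, one can sample within total variation $\delta$ of $\pi$
\begin{enumerate}
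\item[(a)] with $O\big(\kappa d\log^2(\kappa d(1+G)/\delta)\big)$ evaluations of $(U,\nabla U)$ in expectation;
\item[(b)] with at most $C_\nu\kappa(d+\kappa+\delta^{-1}+G)^\nu$ evaluations, for any fixed $\nu>0$, if $U\in C^2$ and $d\ge2$.
\end{enumerate}
\end{proposition}
Part (b) is Theorem 1 of \citet{guo}. Part (a) is the proximal sampler of \citet{lst} and \citet{ccsw}. Appendix~\ref{ap:sampler} checks its cost from this initialization.

\section{A Recycling Framework for Sampling from Worst-case Distributions}

\subsection{Reusable Seeds}
Fix an \emph{anchor} $a\in\R^p$. A \emph{seed} at $a$ consists of
\begin{itemize}
\item a data point $x\sim\widehat{\rho_N}$;
\item independent sampler outputs $Y_0,\dots,Y_m$, each within total variation $\ds$ of $\pi_{a,x}$;
\item independent uniform variables $\mathsf u_1,\dots,\mathsf u_m$ on $[0,1]$.
\end{itemize}
Algorithm~\ref{alg:read} turns a seed into an approximate sample from $\pi_{\theta,x}$ for any $\theta$ near $a$. It is rejection sampling, with $Y_0$ used to cancel the unknown ratio of normalizing constants. That ratio differs between data points, and we never estimate it.

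\begin{algorithm}[h]
\caption{Reading a seed at $\theta$}\label{alg:read}
\begin{algorithmic}[1]
\STATE Let $w(y)=\beta\big(\ell(\theta,y)-\ell(a,y)\big)$
\FOR{trial $j=1,\dots,m$}
\STATE \textbf{if} $\mathsf u_j\le\exp\big(w(Y_j)-w(Y_0)-1\big)$ \textbf{then return} $Y_j$
\ENDFOR
\STATE \textbf{return} $Y_0$
\end{algorithmic}
\end{algorithm}

A \emph{group} is a list of $b$ independent seeds. Its \emph{reading} $g(\theta)$ is the average of $\nabla_\theta\ell(\theta,\cdot)$ over the $b$ returned points. If more than $600b$ trials are needed in total, we stop and set $g(\theta)=0$. A reading thus costs $O(b)$ queries and no sampler calls. Once the group is drawn, the reading is a deterministic function of $\theta$.

\subsection{Recycled Sampler-based DRO}
We combine readings by the median-of-means principle of \citet{lm}. Fix a tolerance $\varrho>0$. A \emph{center} of $g_1,\dots,g_n\in\R^p$ is a point $g$ such that, for every unit vector $v$, more than half of the indices satisfy $|\langle v,g_i-g\rangle|\le\varrho$. Two majorities intersect, so any two centers are within $2\varrho$ of each other.

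The iterates of Algorithm~\ref{alg:main} stay on the lattice $\mathcal L=\theta^0+\frac h{2\sqrt p}\mathbb Z^p$. Rounding to $\mathcal L$ moves a point by at most $h/4$. The lattice permits a union bound over all points at which a pool might be read, with no modulus of continuity for $\nabla_\theta\ell$.

\begin{algorithm}[h]
\caption{Recycled Sampler-based DRO}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta^0$, tolerance $\varrho$, step length $h$, radius $R$, sampler accuracy $\ds$, integers $T,J,n,b,m$
\FOR{$t=0,\dots,T-1$}
\IF{$t=0$ or $\|\theta^t-a\|>R$}
\STATE Set $a\leftarrow\theta^t$ and draw a new pool of $J$ independent groups at $a$
\ENDIF
\STATE Choose $n$ groups from the pool, uniformly with replacement, and read them at $\theta^t$
\STATE Let $\widehat g$ be a center of the readings, or $0$ if none exists
\STATE \textbf{if} $\|\widehat g\|\le6\varrho$ \textbf{then return} $\theta^t$
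\STATE Let $\theta^{t+1}$ be a point of $\mathcal L$ nearest to $\theta^t-h\widehat g/\|\widehat g\|$
\ENDFOR
\STATE \textbf{return} $\theta^T$
\end{algorithmic}
\end{algorithm}

\section{Analysis of Recycled Samples}

The distance over which a seed stays usable depends on the fluctuation of the gradient in a single direction.

\begin{definition}
For $k\ge2$, the loss has \emph{conditional $k$-th moment $s$} if, for all $\theta$, all data points $x$ and all unit vectors $v$,
\[
\E_{\pi_{\theta,x}}\big|\langle v,\nabla_\theta\ell(\theta,Y)-\E_{\pi_{\theta,x}}\nabla_\theta\ell(\theta,Y)\rangle\big|^k\le s^k .
\]
\end{definition}

\begin{remark}\label{rm:herbst}
The assumptions of \citet{xz} imply this condition. If $\nabla_\theta\ell(\theta,\cdot)$ is $L_f$-Lipschitz and the $\lambda_U$-LSI holds, Herbst's argument shows that the variable above is sub-Gaussian with variance proxy $L_f^2/\lambda_U$ \citep{bgl}. Hence $s=O(L_f\sqrt{k/\lambda_U})$. One may also take $s=2\sup\|\nabla_\theta\ell\|$, whatever the LSI constant.
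\end{remark}

\begin{proposition}\label{prop:read}
Suppose the loss has conditional $k$-th moment $s$. For an integer $b\ge1$, set
\begin{equation}\label{eq:seedpar}
\zeta=\frac1{400b},\qquad m=\lceil5\log(1/\zeta)\rceil,\qquad \ds=\frac\zeta{m+1},\qquad R=\frac{\zeta^{1/k}}{6\beta s}.
\end{equation}
Fix $\theta$ with $\|\theta-a\|\le R$. The reading at $\theta$ of a group drawn at $a$ is within total variation $1/50$ of the average of $b$ independent exact stochastic gradients at $\theta$.
\end{proposition}

For $k$ of order $\log b$, the radius $R$ is of order $1/(\beta s)$. The proof is in Appendix~\ref{ap:read}.

\section{Optimization Complexity Analysis}\label{sec:complexity}

We first analyze the outer loop for an arbitrary sampler, then add the cost of sampling, and finally state the lower bound.

\begin{assumption}\label{as:outer}
\begin{enumerate}
\item \textbf{Smooth objective:} $\nabla\Phi$ is $L_\Phi$-Lipschitz and $\Phi(\theta^0)-\inf\Phi\le\Delta$.
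\item \textbf{Bounded variance:} at every $\theta$, the covariance of the exact stochastic gradient has trace at most $\sigma^2$ and operator norm at most $\sigma_*^2$, where $\sigma_*^2\le\sigma^2\le p\sigma_*^2$.
\item \textbf{Conditional moment:} the target accuracy satisfies $0<\eo\le\min\{\sigma_*,\sqrt{L_\Phi\Delta}\}$, and the loss has conditional $k$-th moment $s$ for $k=2+\log(\sigma_*/\eo)$.
\end{enumerate}
\end{assumption}

The choice $\sigma_*=\sigma$ is always allowed. By Remark~\ref{rm:herbst}, Assumption~\ref{as:outer} therefore covers the setting of \citet{xz}, with the variance bound stated for exact samples as in \citet{wang}.

We use the parameters \eqref{eq:seedpar} together with
\begin{gather*}
\varrho=\frac\eo{10},\qquad h=\frac\varrho{L_\Phi},\qquad T=\Big\lfloor\frac{L_\Phi\Delta}{\varrho^2}\Big\rfloor+1,\qquad b=\Big\lceil\frac{100\sigma_*^2}{\varrho^2}\Big\rceil,\qquad r=\frac{\sigma^2}{\sigma_*^2},\\
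n=\lceil400(r+3\log T)\rceil,\qquad J=\big\lceil400\big(r+3\log T+p\log(3+9R/h)\big)\big\rceil .
\end{gather*}

\begin{theorem}[Outer loop with recycling]\label{thm:outer}
Under Assumption~\ref{as:outer}, the last iterate of Algorithm~\ref{alg:main} is $\eo$-stationary. On every run, the algorithm makes
\[
\tilde O\Big(\frac{p\sigma_*^2}{\eo^2}\Big(1+\frac{\beta s\Delta}\eo\Big)\Big)\ \text{sampler calls}
\qquad\text{and}\qquad
O\Big(\frac{L_\Phi\Delta(\sigma^2+\sigma_*^2\log T)}{\eo^4}\Big)\ \text{other queries},
\]
and all iterates lie within $13\Delta/\eo$ of $\theta^0$. With $R=0$ and $J=n$ instead, the same conclusions hold with $\tilde O(L_\Phi\Delta\sigma^2\eo^{-4})$ sampler calls.
\end{theorem}

Theorem~\ref{thm:outer} needs neither a functional inequality nor smoothness in $y$. These enter only through the cost of a sampler call.

\begin{assumption}\label{as:lsi}
Every $U_{\theta,x}$ has an $L_U$-Lipschitz gradient, and every $\pi_{\theta,x}$ satisfies the $\lambda_U$-LSI. Moreover, $\|\nabla U_{\theta,x}(x)\|^2\le GL_U$ for all data points $x$ and all $\|\theta-\theta^0\|\le13\Delta/\eo$.
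\end{assumption}

The constant $G$ records the quality of the initialization at the data point. It is finite in the setting of \citet{xz}. Indeed, if $\nabla_\theta\ell$ is $L_f$-Lipschitz in $y$, then $\ell(\theta,\cdot)-\ell(\theta^0,\cdot)$ is $L_f\|\theta-\theta^0\|$-Lipschitz. So one can take $\sqrt{GL_U}=\max_x\|\nabla U_{\theta^0,x}(x)\|+13\beta L_f\Delta/\eo$.

\begin{theorem}[Complexity of Algorithm~\ref{alg:main}]\label{thm:total}
Under Assumptions~\ref{as:outer} and~\ref{as:lsi}, an $\eo$-stationary point can be found with an expected number of queries at most
\[
O\Big(\frac{L_\Phi\Delta(\sigma^2+\sigma_*^2\log T)}{\eo^4}\Big)
+\mathsf C\cdot\tilde O\Big(\min\Big\{\frac{p\sigma_*^2}{\eo^2}+\frac{p\sigma_*^2\beta s\Delta}{\eo^3},\ \frac{L_\Phi\Delta\sigma^2}{\eo^4}\Big\}\Big).
\]
The constant in the first term is universal, and $\mathsf C=\tilde O(\kappa d)$. If the potentials are $C^2$ and $d\ge2$, one can instead take $\mathsf C=C_\nu\kappa(d+\kappa+\sigma_*/\eo+G)^\nu$ for any fixed $\nu>0$.
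\end{theorem}

For the lower bound we normalize the constants. Let $\mathcal C(p,d,\kappa,\eo)$ be the class of problems with $C^2$ potentials that satisfy both assumptions with
\[
\beta=L_\Phi=\Delta=s=\sigma_*=G=1,\qquad\sigma^2=p,\qquad L_U/\lambda_U\le\kappa .
\]

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a universal constant $C$ with the following property. Let $\kappa\ge2$, $0<\eo<1$ and $\Lambda=\lceil\log(p\kappa/\eo)\rceil$. Suppose $p,d\ge C\Lambda^2$ and $\eo\le\Lambda^{-C}$. Every randomized algorithm that returns an $\eo$-stationary point on all of $\mathcal C(p,d,\kappa,\eo)$ makes at least
\[
\Lambda^{-C}\Big(\frac p{\eo^4}+\frac{\kappa p}{\eo^3}\Big)
\]
queries in expectation on some member of the class. The hard instances have one data point, quadratic cost and a $C^\infty$ loss. If also $p\le\Lambda^3$, they satisfy the assumptions of \citet{xz} with $L_\Phi,L_f,\sigma\le1$.
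\end{theorem}

Thus the complexity of the class is $\tilde\Theta(p\eo^{-4}+\kappa p\eo^{-3})$ for $C\Lambda^2\le d\le\Lambda^{O(1)}$. For larger $d$, the two bounds agree up to logarithms and a factor $C_\nu(d\kappa/\eo)^\nu$. Theorems~\ref{thm:outer} and~\ref{thm:total} are proved in Appendix~\ref{ap:outer}, and Theorem~\ref{thm:lower} in Appendix~\ref{ap:lower}.

\begin{remark}[Scope]
The matching statement treats $s$ as a parameter of the problem. If $s$ is known only through Remark~\ref{rm:herbst}, the $\eo^{-3}$ term carries a factor $L_f/\sqrt{\lambda_U}$ that we do not show to be necessary.

Our bounds count queries, and we do not claim that a center can be computed efficiently in general. For $\sigma_*=\sigma$ there is no such difficulty. The proof then shows that a majority of the readings lie within $\varrho$ of $\nabla\Phi(\theta^t)$. Any reading within $2\varrho$ of a majority has error at most $3\varrho$, and one can be found in $O(n^2p)$ operations with $n=O(\log T)$. It can replace the center after a change of constants.
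\end{remark}

\section{Other Works and Discussion}

Dual methods treat Sinkhorn DRO as a nested expectation. The multilevel estimators of \citet{wgx} rely on a bounded loss, with constants exponential in the bound, and \citet{yzl} relax boundedness at a slower rate. \citet{cx} learn a generator of worst-case samples for a fixed loss. \citet{cuin} carry weighted particles along an optimization path by sequential Monte Carlo. We know of no earlier bound for \eqref{eq:dro} in which the cost of mixing is of lower order.

Several of our tools have clear precedents. Reweighting one MCMC sample for nearby parameters goes back at least to \citet{gt}. The center and the proof of Lemma~\ref{lem:mom} follow \citet{lm}. Estimating gradients robustly on a net, when only the population objective is smooth, is the approach of \citet{glzw} for a fixed distribution. Here the distribution moves with $\theta$ and has a different normalizing constant at each data point. The seeds handle this, and subsampling the pool keeps the pool size out of the leading term.

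Our lower bound uses the hidden-chain method of \citet{cdhs} and the idea of concealing each link in noise from \citet{arj}. Their instances have dimension polynomial in $1/\eo$, so they cannot match a bound that contains a factor $p$. For exact gradients, $\eo^{-2}$ lower bounds are now known even in fixed dimension \citep{fixed}. We construct a chain in polylogarithmic dimension whose shortest links can be hidden inside a Gibbs distribution. Placing constant target mass on a hidden set of small Gaussian measure is also the mechanism behind the $\Omega(\kappa)$ sampling bound of \citet{zs}. In our construction this set changes at every link.

Two questions remain. One is whether the factor $p\sigma_*^2$ in the number of sampler calls can be reduced when the noise is far from isotropic. The other is whether a Wasserstein-Fisher-Rao particle system, which also reweights its samples, attains the additive bound without discarding its particles at each new anchor.

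\appendix

\section{Proofs of Theoretical Results}

\subsection{Proof of Proposition~\ref{prop:sampler}(a)}\label{ap:sampler}
Start from $Y\sim\mathcal N(x,L_U^{-1}I)$. By the LSI, its KL divergence from $\pi$ is at most
\[
\frac1{2\lambda_U}\E\|\nabla U(Y)-L_U(Y-x)\|^2\le\kappa(G+4d).
\]
Put $\eta=1/(2dL_U)$. A proximal step draws $w\sim\mathcal N(Y,\eta I)$ and then draws the new $Y$ from the density proportional to $e^{-U_w}$, where $U_w(y)=U(y)+\|y-w\|^2/(2\eta)$. Each step multiplies the KL divergence by at most $(1+\lambda_U\eta)^{-2}$ \citep[Theorem 3]{ccsw}. By Pinsker's inequality, $O(\kappa d\log(\kappa(G+d)/\delta))$ steps suffice.

The function $U_w$ is $\mu_-$-strongly convex and $\mu_+$-smooth, with $\mu_\pm=(2d\pm1)L_U$. Gradient descent from $w$ finds $y_0$ with $\|\nabla U_w(y_0)\|^2\le L_U$ in $O(\log(2+\|\nabla U(w)\|^2/L_U))$ steps. Rejection sampling from the quadratic minorant at $y_0$ is exact. Comparison with the quadratic majorant shows that it accepts with probability at least $(\mu_-/\mu_+)^{d/2}e^{-1/2}\ge e^{-3/2}$.

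Finally, Talagrand's inequality gives $W_2^2(\mathrm{Law}(Y),\pi)\le2\kappa(G+4d)/\lambda_U$ at every step. Since $\E_\pi\|\nabla U\|^2\le L_Ud$, we get $\E\|\nabla U(w)\|^2/L_U=O(\kappa^2(G+d))$. Jensen's inequality bounds the expected cost of a step by $O(\log(2+\kappa(G+d)))$. \qed

\subsection{Proof of Proposition~\ref{prop:read}}\label{ap:read}
Fix a data point $x$ and drop it from the notation. Let $f=\log(\pi_\theta/\pi_a)$ and $A=\{|f|\le1/2\}$.

\paragraph{Overlap.} We claim that $\pi_\theta(A^c)\le\zeta$ and $\pi_a(A^c)\le\zeta$. Take a set $B$ of positive measure and a unit vector $v$, and let $\alpha(t)=\pi_{a+tv}(B)$. By H\"older's inequality,
\[
|\alpha'(t)|=\beta\,\big|\E_{\pi_{a+tv}}\big[\one_B\,\langle v,\nabla_\theta\ell-\E_{\pi_{a+tv}}\nabla_\theta\ell\rangle\big]\big|\le\beta s\,\alpha(t)^{1-1/k}.
\]
Hence $|\pi_\theta(B)^{1/k}-\pi_a(B)^{1/k}|\le\beta sR/k$. For $B=\{f>1/2\}$ we also have $\pi_a(B)\le e^{-1/2}\pi_\theta(B)$. Since $1-e^{-1/(2k)}\ge1/(3k)$,
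\[
\pi_a(B)\le\pi_\theta(B)\le(3\beta sR)^k\le\zeta/2 .
\]
Exchanging $a$ and $\theta$ treats $\{f<-1/2\}$ and proves the claim.

\paragraph{One seed.} Suppose for now that $Y_0,\dots,Y_m$ are exact samples from $\pi_a$. Condition on $Y_0=y_0\in A$. Since $w-f$ is constant, a trial accepts a point of $\mathrm dy$ with probability
\[
\min\{1,e^{f(y)-f(y_0)-1}\}\,\pi_a(\mathrm dy)\le e^{-f(y_0)-1}\pi_\theta(\mathrm dy),
\]
with equality on $A$. A trial therefore succeeds with probability at least $e^{-f(y_0)-1}(1-\zeta)\ge1/5$. The law of an accepted point is at most $\pi_\theta/(1-\zeta)$, so it is within total variation $\zeta$ of $\pi_\theta$. All $m$ trials fail with probability at most $(4/5)^m\le\zeta$.

Adding the event $Y_0\notin A$, the returned point is within total variation $3\zeta$ of $\pi_\theta$. The expected number of trials is at most $5+m\zeta\le6$.

\paragraph{One group.} Replacing all sampler outputs by exact samples costs $b(m+1)\ds=b\zeta$ in total variation. The $b$ returned points cost a further $3b\zeta$. By Markov's inequality, the trial limit is exceeded with probability at most $1/100$. The total is $4b\zeta+1/100=1/50$. \qed

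\subsection{Proofs of Theorems~\ref{thm:outer} and~\ref{thm:total}}\label{ap:outer}
For a unit vector $v$ and $D\in\R^p$, define
\[
\Gamma_v(D)=\begin{cases}1,&\|D\|>\varrho\sqrt r,\\ \min\{1,|\langle v,D\rangle|/\varrho\},&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:mom}
Let $u>0$, and let $D_1,\dots,D_l$ be i.i.d.\ with any law, where $l\ge400(r+u)$. With probability at least $1-e^{-u}$,
\[
\sup_v\frac1l\sum_{i=1}^l\Gamma_v(D_i)\le\sup_v\E\Gamma_v(D_1)+0.15 .
\]
\end{lemma}
\begin{proof}
Let $Z=\sup_v\big(\frac1l\sum_i\Gamma_v(D_i)-\E\Gamma_v(D_1)\big)$ and $\widetilde D=D\one\{\|D\|\le\varrho\sqrt r\}$. Then
\[
\Gamma_v(D)=\one\{\|D\|>\varrho\sqrt r\}+\min\{1,|\langle v,\widetilde D\rangle|/\varrho\}.
\]
The first term does not depend on $v$, so it contributes nothing to $\E Z$. Symmetrization and contraction, with independent signs $\varepsilon_i$, give
\[
\E Z\le\frac2{l\varrho}\,\E\Big\|\sum_i\varepsilon_i\widetilde D_i\Big\|\le2\sqrt{r/l}\le0.1 .
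\]
Changing one $D_i$ changes $Z$ by at most $1/l$. By McDiarmid's inequality, $Z\le\E Z+\sqrt{u/(2l)}\le0.15$ with probability at least $1-e^{-u}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:outer}.}
We apply Lemma~\ref{lem:mom} twice, first to the pool and then to the subsample.

\paragraph{The pool.} Condition on the past when a pool is drawn at $a$. Fix $\theta\in\mathcal L$ with $\|\theta-a\|\le R$, and let $D_j(\theta)=g_j(\theta)-\nabla\Phi(\theta)$ be the error of the $j$-th group.

The error $D$ of an average of $b$ exact stochastic gradients satisfies $\E\|D\|^2\le r\varrho^2/100$ and $\E|\langle v,D\rangle|\le\varrho/10$. Proposition~\ref{prop:read} then gives $\E\Gamma_v(D_j(\theta))\le0.01+0.1+0.02=0.13$.

The lattice cubes centered at such points $\theta$ lie in a ball of radius $R+h/4$. A ball of radius $t$ has volume at most $(t\sqrt{2\pi e/p})^p$, so there are at most $(3+9R/h)^p$ such points. By Lemma~\ref{lem:mom} and a union bound, with probability at least $1-T^{-3}$,
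\begin{equation}\label{eq:goodpool}
\sup_v\frac1J\sum_{j=1}^J\Gamma_v(D_j(\theta))\le0.28\qquad\text{for all }\theta\in\mathcal L\text{ with }\|\theta-a\|\le R .
\end{equation}

\paragraph{The subsample.} At iteration $t$, condition on everything up to the choice of the $n$ groups, and suppose the pool satisfies \eqref{eq:goodpool}. The chosen errors are i.i.d.\ from the empirical law of $D_1(\theta^t),\dots,D_J(\theta^t)$. With probability at least $1-T^{-3}$, the average of $\Gamma_v$ over them is at most $0.43$ for every $v$. As $\Gamma_v(D)=1$ whenever $|\langle v,D\rangle|>\varrho$, the vector $\nabla\Phi(\theta^t)$ is then a center. Consequently, outside an event of probability $2T^{-2}$, every iteration has $\|\widehat g-\nabla\Phi(\theta^t)\|\le2\varrho$.

\paragraph{Descent.} Suppose all estimates are accurate in this sense. A step has length at most $5h/4$ and is taken only if $\|\widehat g\|>6\varrho$. Therefore
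\[
\Phi(\theta^{t+1})-\Phi(\theta^t)\le-\tfrac34h\|\widehat g\|+2\varrho\cdot\tfrac54h+\tfrac{L_\Phi}2\big(\tfrac54h\big)^2\le-\varrho^2/L_\Phi .
\]
Since $T\varrho^2/L_\Phi>\Delta$, the stopping test is met at some iteration, and there $\|\nabla\Phi\|\le8\varrho$.

On every run, the output satisfies $\|\nabla\Phi\|\le\sqrt{2L_\Phi\Delta}+\frac54\varrho T\le3\varrho T$. Hence
\[
\E\|\nabla\Phi(\widehat\theta)\|^2\le64\varrho^2+2T^{-2}\cdot9\varrho^2T^2\le\eo^2 .
\]

\paragraph{Cost.} The readings use $O(Tnb)$ queries, which is the stated bound. The path has length at most $\frac54hT\le13\Delta/\eo$, and consecutive anchors are more than $R$ apart. So there are at most $1+13\Delta/(\eo R)$ pools. Since $1/\zeta\le e^{16}(\sigma_*/\eo)^2\le e^{8k}$, we have $R=\Theta(1/(\beta s))$. Since $r\le p$, each pool needs $(m+1)bJ=\tilde O(p\sigma_*^2/\eo^2)$ sampler calls.

If $R=0$, the union bound covers one point, so $J=n$ suffices. There are then at most $T$ pools, each needing $(m+1)bn=\tilde O(\sigma^2/\eo^2)$ calls. \qed

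\medskip\noindent\textbf{Proof of Theorem~\ref{thm:total}.}
Use the better of the two parameter choices in Theorem~\ref{thm:outer}. Implement each call by Proposition~\ref{prop:sampler}, started at the data point, with $\delta=\ds$. Since $1/\ds=O((\sigma_*/\eo)^3)$, part (b) with exponent $\nu/3$ gives the second value of $\mathsf C$. \qed

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{ap:lower}

We first build a function whose gradient is small only near the last vector of a long hidden sequence. We then store many of these vectors, with heavy noise, in hidden regions of the worst-case distribution. Learning one vector takes about $p/\eo^2$ visits to these regions. There are two scalings: about $\eo^{-2}$ vectors at one query per visit, and about $\eo^{-1}$ vectors at about $\kappa$ queries per visit.

Symbols introduced here are local to this appendix. Since $p\ge C$, we may assume that $\Lambda$ is large. Put $P=\Lambda^{C_0}$. We write $A\lesssim B$ if $A\le\Lambda^cB$ for a universal $c$ that does not depend on $C_0$ or $C$. The constant $C_0$ is chosen large compared with all these $c$, and then $C$ is chosen large compared with $C_0$. The $C^2$ norm of $f$ is $\sup(|f|+\|\nabla f\|+\|\nabla^2f\|_{\mathrm{op}})$.

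Let $1\le H\le3\Lambda$ and $q$ be integers, fixed in Appendix~\ref{ap:embed}. Set $\gamma=1/120$ and $\eta=\gamma/(2000H^2)$. We need a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, such that
\begin{equation}\label{eq:psi}
\psi'\le2,\qquad\psi'\ge1\ \text{ where }\eta\le\psi\le1-\eta,\qquad
\psi'+|\psi''|\lesssim\min\{\psi,1-\psi\}+e^{-\Lambda}.
\end{equation}
To construct it, let $A=8\Lambda/\eta$ and let $\delta(t)$ be the distance from $t$ to the complement of $[\eta/8,1-\eta/8]$. Mollify $\min\{1,e^{-\Lambda}(e^{A\delta(t)}-1)\}$ with a symmetric kernel supported in $[-\eta/8,\eta/8]$. The result $f$ vanishes outside $[0,1]$, equals $1$ on $[\eta/2,1-\eta/2]$, and satisfies $|f'|\le A(f+e^{-\Lambda})$. Take $\psi(t)=\int_0^tf\big/\int_0^1f$. The first two properties are immediate. The third follows by integrating the inequality for $f'$ from either endpoint.

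\subsection{A Long Chain in Low Dimension}

\paragraph{Positions.} Define words by $\mathsf T_0=\emptyset$ and $\mathsf T_i=\mathsf T_{i-1}\,\mathsf v_i\,\mathsf T_{i-1}\,\mathsf w_i$. Number the positions of $\mathsf T_H$ by $1,\dots,K$, where $K=2^{H+1}-2$. A position $j$ carrying the letter $\mathsf v_i$ or $\mathsf w_i$ has \emph{level} $i$ and \emph{scale} $a_j=2^{(i-1)/2}$. There are $2^H$ positions of level one. The sum of $a_j^2$ over a copy of $\mathsf T_i$ is $i2^i$.

For $j$ of level $i$, let $B_j$ be the interval occupied by the copy of $\mathsf T_i$ that contains $j$, and let $\pa(j)=\min B_j-1$. Let $D_j=\{j\}$ if $j$ carries $\mathsf w_i$. If $j$ carries $\mathsf v_i$, let $D_j$ be the interval consisting of $j$ and the copy of $\mathsf T_{i-1}$ after it. Then:
\begin{enumerate}
\item[(T1)] If $j\in D_l$, then $D_j\subseteq D_l$.
\item[(T2)] If $\pa(j)\ne0$, then $\pa(j)$ has higher level than $j$, and $B_j\subseteq D_{\pa(j)}$.
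\item[(T3)] The position after $B_j$, if there is one, has level $i+1$. In particular $a_{j+1}^2\le2a_j^2$.
\end{enumerate}
Properties (T1) and (T3) are immediate from the recursion. For (T2), a proper copy of $\mathsf T_i$ either directly follows $\mathsf v_{i+1}$ or starts where the enclosing copy of $\mathsf T_{i+1}$ starts. In the second case we repeat the argument one level higher.

\paragraph{States.} For $X\in\{0,1\}^K$, call $n\in\{0,\dots,K\}$ \emph{valid} if $X_l=1$ for all $l$ with $n\in D_l$. The state $0$ is always valid. Let $n(X)$ be the largest valid state; it is nondecreasing in $X$. Write $n^{l,0}$ and $n^{l,1}$ for its values after setting $X_l$ to $0$ and to $1$. We claim that
\begin{equation}\label{eq:pivot}
n^{l,0}\ne n^{l,1}\quad\Longrightarrow\quad\pa(l)\le n^{l,0}<n^{l,1}\le\max B_l .
\end{equation}
Indeed, if the values differ, then $n^{l,1}\in D_l\subseteq B_l$. Suppose $\pa(l)\in D_{l'}$. Then $l'<l$, and (T1) and (T2) give $n^{l,1}\in D_{l'}$, so $X_{l'}=1$. Thus $\pa(l)$ is valid whatever the value of $X_l$.

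\paragraph{The function.} A point $z\in\R^{2Hq}$ has one block in $\R^q$ for each of the $2H$ letters. Let $z^j$ be the block of the letter at position $j$, divided by $a_j$. Given unit vectors $u_1,\dots,u_K\in\R^q$, define for $w\in\R^q$
\[
\phi_j(w)=\psi(2-8\|w-u_j\|),\qquad\vartheta(w)=\psi(2-\|w\|/10),\qquad\st_j(w)=\vartheta(w)\langle u_j,w\rangle .
\]
Unless stated otherwise, $\phi_j$ and $\st_j$ are evaluated at $z^j$. We have $|\st_j|\le20$, $\|\nabla_w\st_j\|\le5$ and $\|\nabla_w\phi_j\|\le16$. We say that $z$ \emph{touches} $j$ if $\|z^j-u_j\|\le1/4$. If it does not, then $\phi_j$ vanishes near $z$.

Let $\sE$ and $\mathsf P$ refer to independent variables $X_j\sim\mathrm{Bernoulli}(\phi_j)$, with $n=n(X)$. Put $a_{K+1}=0$ and $\st_{K+1}=0$, and define
\[
V_n(z)=\sum_{j\le n}a_j^2+\gamma a_{n+1}^2\st_{n+1},\qquad F(z)=\frac\gamma2\|z\|^2-\sE V_n(z).
\]

\begin{lemma}\label{lem:chain}
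Suppose $\|u_j-u_l\|\ge1$ for all $j\ne l$. Then:
\begin{enumerate}
\item[(a)] If $f_0,\dots,f_K$ have $C^2$ norm at most $1$, then $\sE f_n$ has $C^2$ norm $\lesssim1$.
\item[(b)] $F(0)-\inf F\le H2^H$ and $\|\nabla^2F\|_{\mathrm{op}}\lesssim1$.
\item[(c)] If $z$ does not touch $K$, then $\|\nabla F(z)\|\ge\gamma/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
By separation, near any $z$ at most one $\phi_j$ per letter is not identically zero. The expectation $\sE$ is multilinear in these at most $2H$ functions. Their first and second derivatives in $z$ are $\lesssim a_j^{-1}$ and $\lesssim a_j^{-2}$, and $a_j\ge1$. This proves (a).

\emph{Part (b).} By (T3),
\begin{equation}\label{eq:mono}
V_n-V_{n-1}\ge a_n^2-20\gamma(a_n^2+a_{n+1}^2)\ge a_n^2/2 .
\end{equation}
Hence $F\ge-V_K=-H2^H$, while $F(0)=0$. By \eqref{eq:pivot}, \eqref{eq:mono} and (T3),
\begin{equation}\label{eq:infl}
0\le V_{n^{l,1}}-V_{n^{l,0}}\le3Ha_l^2,\qquad\|\nabla V_{n^{l,1}}-\nabla V_{n^{l,0}}\|\le a_l .
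\end{equation}
Let $I_l=\sE[V_{n^{l,1}}-V_{n^{l,0}}]$. The Hessian of $\sE V_n$ in $z$ is a sum of $O(H^2)$ terms of the forms
\[
\sE\nabla^2V_n,\qquad I_l\nabla^2\phi_l,\qquad\nabla\phi_l\otimes\sE[\nabla V_{n^{l,1}}-\nabla V_{n^{l,0}}],\qquad I_{ll'}\,\nabla\phi_l\otimes\nabla\phi_{l'},
\]
and their transposes. Here $I_{ll'}$ is the expected mixed difference of $V_n$ in $X_l$ and $X_{l'}$. By \eqref{eq:infl}, $|I_{ll'}|\le3H\min\{a_l^2,a_{l'}^2\}\le3Ha_la_{l'}$. Every term is therefore $\lesssim1$.

\emph{Part (c).} Fix a letter of scale $a$, and let $w$ be its block divided by $a$. The gradient of $F$ in that block is $a$ times
\begin{equation}\label{eq:grad}
\gamma\Big(w-\sum_j\mathsf P(n=j-1)\nabla_w\st_j(w)\Big)-\sum_l\frac{I_l}{a^2}\nabla_w\phi_l(w).
\end{equation}
Both sums run over the positions of that letter, and the second has at most one nonzero term. Since $a\ge1$, it suffices to find a letter for which \eqref{eq:grad} has norm at least $\gamma/16$.

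Let $X^*_l=\one\{\phi_l\ge\eta\}$ and $n^*=n(X^*)$. As $\phi_K=0$, we have $n^*<K$. Let $\mathcal G$ be the event that $X_l=0$ whenever $\phi_l<\eta$, and $X_l=1$ whenever $\phi_l>1-\eta$. Then $\mathsf P(\mathcal G^c)\le2H\eta$, and $X\le X^*$ on $\mathcal G$.

\emph{Case 1: some $l$ with $n^*\in D_l$ has $\phi_l\le1-\eta$.} Take the least such $l$. Then $\eta\le\phi_l\le1-\eta$. On $\mathcal G$, minimality and (T1) show that $l$ is valid once $X_l=1$, so $n^{l,1}\ge l$. Also on $\mathcal G$, we have $n^{l,0}\le n^*$ and $n^{l,0}\notin D_l\supseteq[l,n^*]$, so $n^{l,0}<l$. By \eqref{eq:mono}, $I_l\ge a_l^2/4$.

For the letter of $l$, the last term of \eqref{eq:grad} thus has norm at least $2$, by \eqref{eq:psi}. The rest has norm at most $\gamma(5/4+5)<1$.

\emph{Case 2: there is no such $l$.} Then $n=n^*$ on $\mathcal G$. Take the letter of $j=n^*+1$. Every $D_l$ with $l\ne j$ that contains $j$ also contains $n^*$. Since $j$ is not valid for $X^*$, it follows that $\phi_j<\eta$, and so $\|w-u_j\|>1/8$.

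The vector $w-\nabla_w\st_j(w)$ equals $w-u_j$ if $\|w\|\le10$, and has norm at least $5$ otherwise. The bracket in \eqref{eq:grad} differs from this vector by at most $10\,\mathsf P(\mathcal G^c)\le20H\eta$.

Consider the nonzero term of the last sum, if there is one. If its index is $j$, it contributes a nonnegative multiple of $w-u_j$, which only lengthens the main vector. If its index is $l\ne j$, then $B_l$ and $B_j$ are disjoint, and there are two possibilities.
\begin{itemize}
\item If $B_l$ comes later, then $\pa(l)\ge j>n^*$.
\item If $B_l$ comes earlier, then $\max B_l<\pa(j)\le n^*$, by (T2).
\end{itemize}
On $\mathcal G$ we have $n^{l,0}\le n^*\le n^{l,1}$. In both situations, \eqref{eq:pivot} forces $n^{l,0}=n^{l,1}$ on $\mathcal G$. By \eqref{eq:infl}, the term has norm at most $3H\cdot2H\eta\cdot16=96H^2\eta$. Altogether, \eqref{eq:grad} has norm at least $\gamma/8-20\gamma H\eta-96H^2\eta\ge\gamma/16$.
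\end{proof}

\subsection{Embedding the Chain in a DRO Problem}\label{ap:embed}
Take one data point $x=0$, the cost $c(x,y)=\|x-y\|^2$, $\epsilon=2$, $\tau=1$ and $\theta^0=0$. Then $\beta=1$. With $\mathcal N$ the standard Gaussian measure, $\pi_\theta\propto e^{\ell(\theta,\cdot)}\mathcal N$, and $\Phi=\log\int e^\ell\dd\mathcal N$ up to a constant. We use two choices of a length scale $\rho$ and an integer $M$:
\[
\text{(A)}\quad\rho=\eo P,\ \ M=1;\qquad\qquad
\text{(B)}\quad\rho=P,\ \ M=\lfloor\kappa/P\rfloor,\ \text{ used only if }\kappa\ge2P .
\]
Put $\mu=128\rho\eo/\gamma$ and $\nu=\rho/P^2\le1/P$. Let $H$ be the largest integer with $\mu H2^H\le1/2$, and let $q=\lfloor p/(2H)\rfloor$. Since $\eo^2\le\mu\le128P\eo/\gamma$, we have
\[
1\le H\le3\Lambda,\qquad2^H\ge\frac1{16\Lambda\mu},\qquad K\le e^{2\Lambda},\qquad q\ge\frac p{7\Lambda}\ge\frac{C\Lambda}7 .
\]
Let $z$ be the first $2Hq$ coordinates of $\theta/\rho$. The loss depends only on $z$ and on the first $d_0=20\Lambda^2$ coordinates of $y$.

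\paragraph{Cells.} For $o\in\{\pm1\}^{d_0}$, let $\chi_o(y)=\prod_{i\le d_0}\psi(d_0o_iy_i)$. This function and its derivatives vanish outside the open orthant with signs $o$, which we call the \emph{cell} $o$. By symmetry $\int\chi_o\dd\mathcal N=2^{-d_0}\bar\chi$, and a union bound gives $1\ge\bar\chi\ge1-\sqrt{2/\pi}\ge1/5$. Put
\[
Z_0=1+\bar\chi(1-1/M),\qquad\alpha=\frac{\mu\gamma Z_0}{\bar\chi\nu},\qquad\text{so that}\qquad\eo\le\alpha\le1280\,\eo P^2\le\frac1{10}.
\]

\paragraph{Hidden variables.} Independently for $j=1,\dots,K+1$, draw a collection $\Xi_j$ consisting of
\begin{itemize}
\item a vector $u_j$, uniform on $\{\pm q^{-1/2}\}^q$;
\item for each cell $o$, a mark $\omega_{j,o}\sim\mathrm{Bernoulli}(1/M)$;
\item for each cell $o$, a vector $\xi_{j,o}\in\{\pm1\}^q$ with mean $\alpha u_j$.
\end{itemize}
Given $u_j$, all marks and all coordinates of the vectors $\xi_{j,o}$ are independent.

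\paragraph{The loss.} Fix a smooth function $\mathrm{sat}$ that is the identity on $[-\Lambda^2,\Lambda^2]$, with $|\mathrm{sat}|\le2\Lambda^2$, $0\le\mathrm{sat}'\le1$ and $|\mathrm{sat}''|\le1$. For $j$ of level one, let $\widetilde\st_{j,o}=\vartheta(z^j)\,\mathrm{sat}(\langle\xi_{j,o},z^j\rangle)$. For all other $j\le K+1$, let $\widetilde\st_{j,o}=0$. Define
\begin{gather*}
W_n(z,y)=1+\sum_o\chi_o(y)\,\omega_{n+1,o}\big(M-1-M\nu\,\widetilde\st_{n+1,o}\big),\qquad W=\sE W_n,\\
S(z)=\sE\big[\one\{n+1\text{ has level one}\}\,\st_{n+1}\big],\qquad
\ell(\theta,y)=\mu\big(F(z)+\gamma S(z)\big)+\log W(z,y).
\end{gather*}
The level-one functions $\st_j$ cancel in $F+\gamma S$. They will reappear in $\Phi$ after integration over $y$.

We have $|\nu\widetilde\st_{j,o}|\le1/4$. Hence, in the cell $o$,
\begin{equation}\label{eq:W}
\tfrac13\big(1+M\chi_o\omega_{n+1,o}\big)\le W_n\le3M .
\end{equation}
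So the loss is defined and smooth for every value of the hidden variables.

\begin{lemma}\label{lem:class}
With probability at least $0.99$, the problem belongs to $\mathcal C(p,d,\kappa,\eo)$, and $\|\nabla\Phi(\theta)\|\ge4\eo$ whenever $z$ does not touch $K$. On the same event, if $p\le\Lambda^3$, then $L_f\le1$ and the total gradient variance is at most $1$.
\end{lemma}

\begin{proof}
\emph{A typical event.} Write $[f]_j=2^{-d_0}\sum_oM\omega_{j,o}f(\xi_{j,o})$. Condition on $u_j$, and take $f(\xi)$ to be $1$, $\xi$ or $\xi^{\otimes8\Lambda}$. In the Euclidean norm, the mean squared deviation of $[f]_j$ from $\E f(\xi_{j,o})$ is at most $2^{-d_0}Mq^{8\Lambda}\le e^{-5\Lambda^2}$. For unit $v$, the variable $\langle\xi_{j,o},v\rangle$ has $L^{8\Lambda}$ norm $O(\sqrt\Lambda)$, by Hoeffding's inequality. The same inequality gives $\Pb(\|u_j-u_l\|<1)\le e^{-q/8}$ for $j\ne l$.

By Chebyshev's inequality and a union bound, with probability at least $0.99$ the $u_j$ are $1$-separated and, for all $j$ and all unit $v$,
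\begin{equation}\label{eq:typ}
\big|[1]_j-1\big|\le e^{-4\Lambda},\qquad\big\|[\xi]_j-\alpha u_j\big\|\le e^{-4\Lambda},\qquad\big[\langle\xi,v\rangle^{8\Lambda}\big]_j\le\Lambda^{8\Lambda}.
\end{equation}
We work on this event.

\emph{The objective.} For $\|w\|\le20$, \eqref{eq:typ} gives
\[
\big[\one\{|\langle\xi,w\rangle|>\Lambda^2\}\big]_j\le(20/\Lambda)^{8\Lambda}\le e^{-8\Lambda}.
\]
By Cauchy--Schwarz and \eqref{eq:typ}, replacing $\mathrm{sat}$ by the identity changes $w\mapsto[\vartheta(w)\,\mathrm{sat}\langle\xi,w\rangle]_j$ by $\lesssim e^{-4\Lambda}$ in $C^2$ norm. This function is therefore within $\lesssim e^{-4\Lambda}$ of $\alpha\st_j$ in that norm. Lemma~\ref{lem:chain}(a) and the choice of $\alpha$ now give
\[
\int W\dd\mathcal N=Z_0\,(1-\mu\gamma S+E_1),\qquad\|E_1\|_{C^2}\lesssim e^{-4\Lambda}\le\mu^2,\qquad\|S\|_{C^2}\lesssim1 .
\]
Taking logarithms, $\Phi=\mathrm{const}+\mu F(z)+E_2(z)$ with $\|E_2\|_{C^2}\lesssim\mu^2$. For large $C$, this norm is at most $\mu\gamma/32$.

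By Lemma~\ref{lem:chain}, $\Phi(0)-\inf\Phi\le1$ and $\|\nabla^2\Phi\|_{\mathrm{op}}\lesssim\mu/\rho^2\lesssim1/P$. Unless $z$ touches $K$, we have $\|\nabla\Phi\|\ge\mu\gamma/(32\rho)=4\eo$.

\emph{The gradient noise.} Only $\log W$ depends on $y$. With $W^{l,i}=\sE W_{n^{l,i}}$,
\begin{equation}\label{eq:dW}
\nabla_zW=\sum_l(W^{l,1}-W^{l,0})\nabla_z\phi_l+\sE\nabla_zW_n .
\end{equation}
The sum has norm $\lesssim(\rho/P)W$. In case (A), this holds because $|W_n-1|\lesssim\nu$. In case (B), the identity $W=\phi_lW^{l,1}+(1-\phi_l)W^{l,0}$ and \eqref{eq:W} give
\[
|W^{l,1}-W^{l,0}|\big(\min\{\phi_l,1-\phi_l\}+e^{-\Lambda}\big)\le W+3Me^{-\Lambda}\le10W,
\]
and we apply \eqref{eq:psi}.

For the last term of \eqref{eq:dW}, fix a unit vector $v$ and work in the cell $o$. Put $m_n=M\chi_o\omega_{n+1,o}$ and $g_n=|\partial_v\widetilde\st_{n+1,o}|$. Then $|\partial_vW_n|=\nu m_ng_n$. Moreover, $g_n\le\Lambda^2+|\langle\xi_{n+1,o},v'\rangle|$ for a block $v'$ of $v$ that depends only on $n$. By \eqref{eq:W}, $\sE m_n\le3W$ and $\int W\dd\mathcal N\ge1/3$. H\"older's inequality and \eqref{eq:typ} give, with $k'=8\Lambda$,
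\[
\E_{\pi_\theta}\Big(\frac{\sE[m_ng_n]}W\Big)^{k'}\le3^{k'}\,\sE\int m_ng_n^{k'}\dd\mathcal N\le(9\Lambda^2)^{k'} .
\]
Now divide by $\rho$ to pass from $z$ to $\theta$. Every unit directional derivative of $\log W$ in $\theta$ has $L^{8\Lambda}(\pi_\theta)$ norm $\lesssim1/P$. Since $8\Lambda\ge2+\log(1/\eo)$, we may take $s=\sigma_*=1$. The total variance is $\lesssim p/P^2$.

\emph{The inner potential.} In the cell $o$, we have $W=1+A\chi_o$, where $A$ depends on $z$ and $o$. Thus
\[
\nabla_y^2\log W=\frac{A\nabla^2\chi_o}W-\frac{A^2\,\nabla\chi_o\otimes\nabla\chi_o}{W^2},\qquad
\nabla_y\nabla_z\log W=\frac{\nabla\chi_o\otimes\nabla_zA}{W^2}.
\]
By \eqref{eq:psi}, the first two derivatives of $\chi_o$ are $\lesssim\chi_o+e^{-\Lambda}$. Also $(1+A)(\chi_o+e^{-\Lambda})\le W+3\le10W$. The Holley--Stroock principle gives an LSI with constant $\inf_yW/\sup_yW$ \citep{bgl}.

In case (A), $|A|\lesssim\nu$ and $W\in[3/4,5/4]$. So we may take $L_U=6/5$ and $\lambda_U=3/5$, with ratio $2$. In case (B), $A\ge0$ and $W\in[1,3M]$. So $L_U\lesssim1$ and $\lambda_U=1/(3M)$, with ratio at most $MP\le\kappa$. These constants do not depend on the hidden variables. In both cases $\nabla U_{\theta,0}(0)=0$.

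Finally, the bounds on \eqref{eq:dW}, at a point where $\chi_o=1$, give $\|\nabla_zA\|\lesssim(1+A)\rho\sqrt p/P$. Hence $L_f\lesssim\sqrt p/P$. For large $C_0$, all the claims follow.
\end{proof}

\subsection{The Cost of Following the Chain}
Let $n_0=\lfloor q/(10\alpha^2)\rfloor\ge q$, $n_1=\lfloor Mn_0/2\rfloor$ and $Q=2^Hn_1\le e^{6\Lambda}$. We count the output of an algorithm as its last query.

\begin{lemma}\label{lem:info}
An algorithm that makes at most $Q$ queries touches $K$ with probability at most $0.01$, over the hidden variables and its own randomness.
\end{lemma}

\begin{proof}
Fix the randomness of the algorithm. If $\|w-u_j\|\le1/4$, then $\langle w/\|w\|,u_j\rangle\ge\sqrt{15}/4$. By Hoeffding's inequality, a point independent of $u_j$ touches $j$ with probability at most $e^{-0.4q}$.

Let $\mathcal T_j$ be the index of the first query that touches some position $l\ge j$, or $\infty$ if there is none. Let $\mathcal T_0=1$. For $j$ of level one, we bound the probability of the event
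\[
\mathcal B_j=\{\mathcal T_j<\infty\ \text{ and }\ \mathcal T_j<\mathcal T_{j-1}+n_1\}.
\]

Run the algorithm, for at most $Q$ queries, on the modified loss in which $\phi_l$ is replaced by zero for all $l\ge j$. The two losses agree near any point that touches no $l\ge j$. So the two runs make the same queries up to and including query $\mathcal T_j$.

In the modified loss $n\le j-1$, so it does not depend on $\Xi_l$ for $l>j$. Since $\st_j$ cancels in $F+\gamma S$, it depends on $\Xi_j$ only through $W_{j-1}$. An answer therefore depends on $\Xi_j$ only through $(\omega_{j,o},\omega_{j,o}\xi_{j,o})$ for the queried cell $o$. For $j>1$, it does not depend on $\Xi_j$ at all unless the query touches $j-1$.

Let $\mathcal T'$ be the first query of the modified run that touches $j-1$, with $\mathcal T'=1$ if $j=1$. If $\mathcal T'\le\mathcal T_j<\infty$, then $\mathcal T_{j-1}\le\mathcal T'$. Hence on $\mathcal B_j$ the modified run does one of the following:
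\begin{enumerate}
\item[(i)] it touches some $l>j$;
\item[(ii)] it touches $j$ before query $\mathcal T'+n_1$.
\end{enumerate}
By independence, (i) has probability at most $QKe^{-0.4q}$.

For (ii), stop the modified run before query $\mathcal T'+n_1$. It has then inspected at most $n_1$ cells of $\Xi_j$. Each new cell is marked with probability $1/M$, independently of the past. By Chernoff's bound, more than $n_0$ distinct marked cells are found with probability at most $e^{-n_0/6}$. Stop the run also when this happens.

Given $u_j$, the vectors in the successive distinct marked cells are i.i.d. We may therefore generate them in advance as $\xi_1,\dots,\xi_{n_0}$. The queries of the stopped run are functions of these vectors and of variables independent of $(u_j,\xi_1,\dots,\xi_{n_0})$.

If the $\xi_i$ consisted of unbiased signs independent of $u_j$, the run would touch $j$ with probability at most $Qe^{-0.4q}$. The density of the true law with respect to this reference law has second moment $(1+\alpha^2/q)^{qn_0}\le e^{q/10}$. By Cauchy--Schwarz, the true probability is at most $(Qe^{-0.3q})^{1/2}$. Altogether,
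\[
\Pb(\mathcal B_j)\le QKe^{-0.4q}+e^{-n_0/6}+(Qe^{-0.3q})^{1/2}\le\frac{0.01}K,
\]
because $q\ge C\Lambda/7$.

The sequence $\mathcal T_j$ is nondecreasing, and $2^H$ positions have level one. If no $\mathcal B_j$ occurs and $\mathcal T_K<\infty$, then $\mathcal T_K\ge1+2^Hn_1>Q$, which is impossible.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Suppose an algorithm returns an $\eo$-stationary point on every member of the class, with at most $Q/10$ queries in expectation. Take an instance in the event of Lemma~\ref{lem:class}. By Markov's inequality, with probability at least $1-1/10-1/16$ the algorithm uses fewer than $Q$ queries and returns a point with $\|\nabla\Phi\|<4\eo$. That point touches $K$. The algorithm truncated to $Q$ queries, including its output, then contradicts Lemma~\ref{lem:info}.

Some instance therefore needs more than $Q/10$ queries in expectation, where
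\[
Q=2^Hn_1\gtrsim\frac1{\rho\eo}\cdot\frac{Mp}{\eo^2P^4}.
\]
Case (A) gives $Q\gtrsim P^{-5}p\eo^{-4}$. Case (B) gives $Q\gtrsim P^{-6}\kappa p\eo^{-3}$ when $\kappa\ge2P$. When $\kappa<2P$, this second bound follows from the first. The larger of the two bounds is at least half their sum, which proves the stated inequality. The remaining claims follow from the construction and Lemma~\ref{lem:class}. \qed

\end{document}
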